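\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\trace}{trace}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\title{Feasible linear bandits: a counterexample and short proofs of corrected regret bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a treatment rule is costly to revise, it is tempting to keep it until the data contradict it. The main theorem of Lansdell, Triantafillou and Kording (2019) supports this practice. It asserts that every feasible linear bandit algorithm, meaning one that avoids the arms ruled out by its confidence intervals, has the regret of LinUCB up to a constant. We cannot give a simpler proof of this theorem at full strength, because it is false: a feasible algorithm can have regret $T/2$ on a noiseless problem with two arms. All four algorithms proposed in that paper can also have linear regret. We give short, self-contained proofs of two replacements. For every feasible algorithm, the claimed bound holds with its original constant once one explicit term is added. This term vanishes for LinUCB and for the rule that plays the most uncertain plausible arm. For two arms and symmetric contexts, every feasible threshold algorithm attains the claimed rate, with no eigenvalue or margin assumption.
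\end{abstract}

\section{Introduction}

Clinics and public agencies often assign treatment by comparing a score with a cutoff. Moving the cutoff is disruptive, so one would like to leave it alone until there is evidence against it. The difficulty is that the rule in force decides what evidence is collected. A treatment that is never given produces no data, and so is never shown to be better.

\citet{LTK} model this situation as a linear contextual bandit. They call an algorithm feasible if it never plays an arm whose confidence interval lies wholly below that of another arm. Their Theorem~1 states that feasibility alone gives regret of order $\sqrt{T}\log T$, and the regret guarantees for their rarely-switching algorithms are deduced from it.

Other work gives reason for doubt. The greedy algorithm is feasible, and its failure in simple instances is folklore. \citet{BHSS} prove failure results for agents who rank arms by arbitrary values inside confidence intervals, and \citet{SXZ} characterize when greedy play fails in structured bandits. Positive results need a further ingredient, such as optimism \citep{APS}, randomization over the plausible arms \citep{Foster}, or a preference for uncertain arms among the plausible ones \citep{Auer,Sui}. The closest general framework is that of \citet{HB}, who ask both that scores lie in the confidence intervals and that they be optimistic in expectation.

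Exploration can also come from the contexts. \citet{BBK} prove that the two-armed greedy algorithm succeeds when the second moment matrix of the contexts on every half-space has eigenvalues bounded away from zero. Their sufficient conditions for this involve approximate symmetry about the origin, an assumption later used for sparse bandits by \citet{OIZ}. \citet{Kannan} obtain guarantees for randomly perturbed contexts.

Here we show that the theorem of \citet{LTK} is false, locate the faulty step, and prove corrected statements. The counterexample is the folklore failure of greedy play, placed in their model. The first correction uses the standard LinUCB argument \citep{DHK,APS,LS} and keeps track of the term that their proof loses. The second takes from \citet{BBK} the idea that symmetric contexts explore both arms. We apply the symmetry directly to the interval widths, which removes the need for eigenvalue bounds and matrix concentration.

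\subsection{Linear contextual bandits}

We work in the model of \citet{LTK}. There are $k$ arms, with unknown parameters $\theta^1,\dots,\theta^k\in\mathbb{R}^d$ stacked into $\theta\in\mathbb{R}^n$, where $n=kd$. In round $t$ a context $\s_t\sim\rho$ is drawn independently of the history $\mathcal{H}_{t-1}$. The learner picks an arm $a_t$ and receives
$$
y_t=\s_t^\T\theta^{a_t}+\eta_t=\x_t^\T\theta+\eta_t,
$$
where $\x_t\in\mathbb{R}^n$ has $\s_t$ in block $a_t$ and zeros elsewhere.

\begin{assumption}
For some $\sigma>0$ and all $c\in\mathbb{R}$, $\E(e^{c\eta_t}\mid\mathcal{H}_{t-1},\s_t,a_t)\le e^{c^2\sigma^2/2}$.
\end{assumption}

\begin{assumption}
For all $t$ and $a$, $\|\theta\|\le L$, $\|\s_t\|\le L$ and $|\s_t^\T\theta^a|\le1$.
\end{assumption}

The regret in round $t$ is $r_t=\max_a\s_t^\T\theta^a-\s_t^\T\theta^{a_t}\in[0,2]$. Write $\hat R_T=\sum_{t\le T}r_t$ and $R_T=\E\hat R_T$.

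\subsection{Confidence bounds}

Fix $\lambda>0$ and put
$$
V_t=\lambda I_n+\sum_{i\le t}\x_i\x_i^\T,\qquad
\hat\theta_t=V_t^{-1}\sum_{i\le t}y_i\x_i,\qquad
\Gamma_t=n\log\Big(1+\frac{tL^2}{n\lambda}\Big).
$$
The matrix $V_t$ is block diagonal, with one block $V_t^a$ for each arm. With $\|v\|_V^2=v^\T Vv$, define
$$
\mathcal{C}_t=\{\varphi\in\mathbb{R}^n:\|\varphi-\hat\theta_{t-1}\|_{V_{t-1}}^2\le\beta_t\},\qquad
\mathcal{E}=\{\theta\in\mathcal{C}_t\text{ for all }t\}.
$$
We allow any $1\le\beta_1\le\beta_2\le\cdots$, with $\beta_t$ determined by $\mathcal{H}_{t-1}$, for which $\mathbb{P}(\mathcal{E})\ge1-\delta$. A standard choice, justified in Lemma~\ref{lem:conf}, is
\begin{equation}\label{eq:beta}
\sqrt{\beta_t}=\max\Big\{1,\ \sqrt\lambda L+\sigma\sqrt{2\log(1/\delta)+\Gamma_{t-1}}\Big\}.
\end{equation}
The \emph{width} of arm $a$ in round $t$ is $w_t^a=\|\s_t\|_{(V_{t-1}^a)^{-1}}$. On $\mathcal{E}$, the Cauchy--Schwarz inequality places $\s_t^\T\theta^a$ between
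$$
\ell_t^a=\s_t^\T\hat\theta_{t-1}^a-\sqrt{\beta_t}\,w_t^a
\qquad\text{and}\qquad
u_t^a=\s_t^\T\hat\theta_{t-1}^a+\sqrt{\beta_t}\,w_t^a .
$$

\subsection{Regret of feasible algorithms}

\begin{definition}[\citealp{LTK}]
Arm $a$ is \emph{plausible} in round $t$ if $u_t^a\ge\ell_t^b$ for every arm $b$. An algorithm is \emph{feasible} if it always plays a plausible arm.
\end{definition}

Theorem~1 of \citet{LTK} claims that every feasible algorithm satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\hat R_T\le\sqrt{32\,nT\beta_T\log\Big(\frac{\trace(V_0)+TL^2}{n\det^{1/n}(V_0)}\Big)}=\sqrt{32\,T\beta_T\Gamma_T}.
\end{equation}
Their formula has $d$ where we have $n$. We read it as the dimension of $V_0$, since otherwise it can fail even for LinUCB (Section~\ref{sec:many}). On either reading, and with either their $\beta_T$ or \eqref{eq:beta}, the bound is $O(\sqrt T\log T)$ for fixed $\delta$ and for $\delta=1/T$. The following result therefore refutes both the theorem and its corollary on expected regret.

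\begin{theorem}\label{thm:false}
Let $d=1$, $k=2$, $\s_t\equiv1$, $\eta_t\equiv0$ and $\theta=(\tfrac12,1)$. For every $\lambda>0$ and all $\beta_t\ge0$, the algorithm that always plays arm $1$ is feasible, and it has $\hat R_T=T/2$ for every $T$.
\end{theorem}

The proofs are collected in the supplementary material. The original argument breaks at its last step. It bounds $r_t$ by $4\sqrt{\beta_t}\,\big(\sum_a(w_t^a)^2\big)^{1/2}$ and then appeals to the analysis of LinUCB to sum over $t$. That analysis controls only the width of the arm that was played, because only that block of $V_t$ grows. In Theorem~\ref{thm:false} the width of arm $2$ stays at $\lambda^{-1/2}$ forever. Accounting for the unplayed arm gives a bound that is true for the whole class.

\begin{theorem}\label{thm:main}
In each round let $b_t$ be either an optimal arm or an arm that maximizes $u_t^a$. On $\mathcal{E}$, and so with probability at least $1-\delta$, every feasible algorithm satisfies, for all $T$,
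$$
\hat R_T\le\sqrt{32\,T\beta_T\Gamma_T}+2\sqrt{\beta_T}\sum_{t=1}^T\big(w_t^{b_t}-w_t^{a_t}\big)_+ .
$$
\end{theorem}

Here $v_+=\max\{v,0\}$. Taking $b_t$ optimal shows that any excess over \eqref{eq:claim} comes from rounds in which the best arm is less well known than the arm played. Taking $b_t$ to maximize $u_t^a$ makes the added term observable, so it can be monitored during a trial or forced to vanish.

\begin{corollary}\label{cor:wide}
Suppose a feasible algorithm always plays an arm at least as wide as some maximizer of $u_t^a$. Then \eqref{eq:claim} holds with probability at least $1-\delta$. This covers LinUCB and the rule that plays the widest plausible arm. With \eqref{eq:beta} and $\delta=1/T$, such algorithms have $R_T=O(n\sqrt T\log T)$ for fixed $\lambda,\sigma,L$.
\end{corollary}

\section{Rarely-switching bandits}

The algorithms of \citet{LTK} do not favor wide arms. They are \emph{threshold algorithms}: they hold a parameter $\tilde\theta_t\in\mathbb{R}^n$, determined by $\mathcal{H}_{t-1}$, and play
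$$
a_t\in\argmax_a\s_t^\T\tilde\theta_t^a .
$$
Keeping $\tilde\theta_t\in\mathcal{C}_t$ ensures feasibility, since then $u_t^{a_t}\ge\s_t^\T\tilde\theta_t^{a_t}\ge\s_t^\T\tilde\theta_t^b\ge\ell_t^b$ for every $b$.

\subsection{Policies that never switch}

Call a threshold algorithm \emph{lazy} if $\tilde\theta_t=\tilde\theta_{t-1}$ whenever $\tilde\theta_{t-1}\in\mathcal{C}_t$. The conservative and greedy rarely-switching bandits of \citet{LTK} are lazy, and so are their two simpler feasible variants. A lazy algorithm can stall however its updates are designed, because a parameter that is right about the arms it plays need never leave the confidence set.

\begin{theorem}\label{thm:stall}
Let $S$ be a set of arms with $\max_{a\in S}\s^\T\theta^a>0$ for $\rho$-almost every $\s$. Let $\theta^S$ be $\theta$ with the blocks outside $S$ set to zero. Almost surely on $\mathcal{E}$, a lazy algorithm with $\tilde\theta_1=\theta^S$ never changes its policy, and
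$$
\frac{\hat R_T}{T}\longrightarrow\Delta_S=\E_{\s\sim\rho}\Big(\max_a\s^\T\theta^a-\max_{a\in S}\s^\T\theta^a\Big).
$$
\end{theorem}

When $\Delta_S>0$, regret is linear on the very event on which the confidence sets are valid. Decreasing $\delta$ does not help.

\subsection{Two arms with symmetric contexts}

In one natural setting, feasibility is enough. With two arms, a threshold algorithm makes opposite choices at $\s$ and $-\s$, while each arm has the same width at these two contexts. If the two contexts are about equally likely, the widths of the played arms therefore control the widths of the unplayed ones.

\begin{theorem}\label{thm:sym}
Let $k=2$, and suppose that for some $\kappa\ge1$ we have $\rho(-A)\le\kappa\rho(A)$ for all measurable $A$. Consider any feasible threshold algorithm that breaks ties with a fair coin. For each $T$, with probability at least $1-2\delta$,
$$
\hat R_T\le\sqrt{16(1+\kappa)\,T\beta_T\big(\Gamma_T+\log(1/\delta)\big)} .
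$$
If $\beta_T$ is deterministic, then also $R_T\le\sqrt{16(1+\kappa)\,T\beta_T\Gamma_T}+2\delta T$.
\end{theorem}

For symmetric $\rho$ we have $\kappa=1$ and recover the constant $32$. With \eqref{eq:beta} and $\delta=1/T$, the expected regret is then at most the right side of \eqref{eq:claim} plus $2$. The theorem permits any switching schedule that preserves feasibility. In particular, it covers the greedy algorithm and the two variants of \citet{LTK} that keep $\tilde\theta_t\in\mathcal{C}_t$.

The result neither contains nor is contained in that of \citet{BBK}. It needs no density and involves no smallest eigenvalue. Their condition can hold when only part of $\rho$ is symmetric, and under a margin assumption they obtain logarithmic regret.

\section{Examples}

\subsection{Two arms}

In Theorem~\ref{thm:false}, take $\lambda=\sigma=1$, $L=2$, $\delta=10^{-4}$ and $T=10^6$. Then $\Gamma_T<30$, and \eqref{eq:beta} gives $\beta_T<80$. The claimed bound is below $280{,}000$, while the regret is $500{,}000$.

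Noise does not rescue the claim. For the same contexts and arms, and any noise obeying Assumption~1, Theorem~\ref{thm:stall} applies with $S=\{1\}$ and $\Delta_S=1/2$. Thus the condition on $\rho$ cannot be dropped from Theorem~\ref{thm:sym}.

\subsection{Three arms}

Let $\rho$ be uniform on the unit circle, and let $\theta^1=(1,0)$, $\theta^2=(-1,0)$ and $\theta^3=(0,1)$. At the context with angle $\alpha$, the better arm of $S=\{1,2\}$ pays $|\cos\alpha|$, which is almost surely positive. Theorem~\ref{thm:stall} applies with
$$
\Delta_S=\frac1{2\pi}\int_{\pi/4}^{3\pi/4}\big(\sin\alpha-|\cos\alpha|\big)\,d\alpha=\frac{\sqrt2-1}{\pi}>0 .
$$
The lazy algorithm that resets $\tilde\theta_t$ to $\hat\theta_{t-1}$ when $\tilde\theta_{t-1}\notin\mathcal{C}_t$ is feasible. Thus Theorem~\ref{thm:sym} does not extend to three arms, even for rotation invariant contexts.

\subsection{Many arms}\label{sec:many}

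Let $d=1$, $\s_t\equiv1$, $\eta_t\equiv0$, $\lambda=L=1$ and $\theta=(0,\dots,0,1)$. After $N$ pulls of arm $k$ we have $\|\theta-\hat\theta_t\|_{V_t}^2=1/(1+N)$, so $\beta_t\equiv1$ is valid. Unplayed arms have upper bound $1$, and played arms with mean zero have a smaller one. LinUCB, with ties going to the lowest index, therefore begins with arms $1,\dots,k-1$. At $T=k-1$ its regret is $T$, whereas \eqref{eq:claim} with $d$ in place of $n$ is $O(\sqrt{T\log T})$.

\section{Discussion}

Feasibility stops a learner from playing an arm that is known to be bad. It does not make the learner try an arm that may be good. For this reason the main theorem of \citet{LTK} cannot be proved as stated, and our positive results are necessarily weaker than it. Theorem~\ref{thm:main} keeps the class of algorithms and adds a term. Corollary~\ref{cor:wide} keeps the bound and narrows the class. Theorem~\ref{thm:sym} keeps the rate and the threshold policies, and restricts the problem.

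Two limitations should be noted. First, the symmetry condition excludes contexts with a constant intercept coordinate, which are common when treatment is assigned by a cutoff. Theorem~\ref{thm:main} still applies there. Second, we have examined only the regret guarantees of \citet{LTK}, and make no claim about their geometric results or their experiments.

\appendix
\section*{Supplementary material}

\section{Standard estimates}

Both lemmas below, and their proofs, are standard \citep{DHK,APS}. We include them so that no bandit result is used without proof. The second serves only to justify the choice \eqref{eq:beta}.

\begin{lemma}\label{lem:det}
For any sequence of actions, $\displaystyle\sum_{t\le T}\log\big(1+(w_t^{a_t})^2\big)=\log\frac{\det V_T}{\lambda^n}\le\Gamma_T$.
\end{lemma}

\begin{proof}
The rank one update gives $\det V_t=(1+\x_t^\T V_{t-1}^{-1}\x_t)\det V_{t-1}$, and $\x_t^\T V_{t-1}^{-1}\x_t=(w_t^{a_t})^2$. The AM--GM inequality for the eigenvalues gives $\det V_T\le(\trace(V_T)/n)^n\le(\lambda+TL^2/n)^n$.
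\end{proof}

\begin{lemma}\label{lem:conf}
The choice \eqref{eq:beta} gives $\mathbb{P}(\mathcal{E})\ge1-\delta$.
\end{lemma}

\begin{proof}
Let $Z_t=\sigma^{-1}\sum_{i\le t}\eta_i\x_i$. By Assumption~1, for each $v\in\mathbb{R}^n$ the process $\exp\big(v^\T Z_t-\frac12\sum_{i\le t}(v^\T\x_i)^2\big)$ is a nonnegative supermartingale starting at $1$. So is its average over $v\sim N(0,\lambda^{-1}I_n)$, which by completing the square equals
$$
(\lambda^n/\det V_t)^{1/2}\exp\big(\tfrac12\|Z_t\|_{V_t^{-1}}^2\big).
$$
By Ville's inequality, the probability that such a process ever reaches $1/\delta$ is at most $\delta$. Outside that event, Lemma~\ref{lem:det} gives $\|Z_t\|_{V_t^{-1}}^2\le2\log(1/\delta)+\Gamma_t$ for all $t$. Finally, $\hat\theta_t-\theta=V_t^{-1}(\sigma Z_t-\lambda\theta)$ and $V_t\succeq\lambda I_n$, so $\|\hat\theta_t-\theta\|_{V_t}\le\sigma\|Z_t\|_{V_t^{-1}}+\sqrt\lambda L$.
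\end{proof}

\section{Proofs of Theorems}

Write $q_t^a=\min\{1,(w_t^a)^2\}$. Since $v/(1+v)\ge\frac12\min\{1,v\}$ for $v\ge0$,
\begin{equation}\label{eq:scalar}
\frac1{1+(w_t^a)^2}\le1-\frac{q_t^a}2\le e^{-q_t^a/2}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:false}}]
Arm $2$ is never played, so in every round
$$
u_t^1\ge\hat\theta_{t-1}^1=\frac{t-1}{2(\lambda+t-1)}\ge0=\hat\theta_{t-1}^2\ge\ell_t^2 .
$$
Hence arm $1$ is always plausible, and each pull of it incurs regret $1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Work on $\mathcal{E}$, and write $a=a_t$ and $b=b_t$. For either choice of $b$, the upper bound $u_t^b$ is at least the optimal mean reward. Feasibility gives $\ell_t^b\le u_t^a$. Therefore
\begin{equation}\label{eq:overlap}
r_t\le u_t^b-\ell_t^a\le(u_t^b-\ell_t^b)+(u_t^a-\ell_t^a)=2\sqrt{\beta_t}\,(w_t^a+w_t^b).
\end{equation}
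Now $w_t^a+w_t^b\le2w_t^a+(w_t^b-w_t^a)_+$ and $\beta_t\le\beta_T$. If $w_t^a\le1$, this gives
$$
r_t\le4\sqrt{\beta_Tq_t^a}+2\sqrt{\beta_T}\,(w_t^b-w_t^a)_+ .
$$
If $w_t^a>1$, the same inequality holds because $r_t\le2$ and $\beta_T\ge1$. By \eqref{eq:scalar} and Lemma~\ref{lem:det}, $\sum_{t\le T}q_t^{a_t}\le2\Gamma_T$. So by Cauchy--Schwarz the first terms sum to at most $4\sqrt{2T\beta_T\Gamma_T}=\sqrt{32\,T\beta_T\Gamma_T}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:wide}}]
Take $b_t$ to be the maximizer in the hypothesis. The added term in Theorem~\ref{thm:main} is then zero. A maximizer of $u_t^a$ is always plausible, so the hypothesis holds both for LinUCB, which plays one, and for the widest plausible arm. With \eqref{eq:beta} and $\delta=1/T$, the complement of $\mathcal{E}$ contributes at most $2$ to $R_T$, and both $\beta_T$ and $\Gamma_T$ are $O(n\log T)$.
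\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stall}}]
Work on $\mathcal{E}$. Suppose, by induction, that in every round before $t$ the parameter was $\theta^S$ and the arm played was in $S$. Then $\hat\theta_{t-1}^a=0$ for $a\notin S$, so
$$
\|\theta^S-\hat\theta_{t-1}\|_{V_{t-1}}^2=\sum_{a\in S}\|\theta^a-\hat\theta_{t-1}^a\|_{V_{t-1}^a}^2\le\|\theta-\hat\theta_{t-1}\|_{V_{t-1}}^2\le\beta_t .
$$
Thus $\theta^S\in\mathcal{C}_t$, and $\tilde\theta_t=\theta^S$. Under this parameter the arms outside $S$ score zero, while almost surely some arm in $S$ has a positive score. The algorithm therefore plays a best arm of $S$, which completes the induction.

It follows that $r_t=\max_a\s_t^\T\theta^a-\max_{a\in S}\s_t^\T\theta^a$ for all $t$, almost surely on $\mathcal{E}$. Unconditionally, the right sides are bounded, independent and identically distributed with mean $\Delta_S$. The strong law of large numbers gives the limit.
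\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sym}}]
Put $z_t=(q_t^1+q_t^2)/(2+2\kappa)$. On $\mathcal{E}$, either $r_t=0$ or the unplayed arm is optimal and \eqref{eq:overlap} applies to it. Since $r_t\le2$ and $\beta_T\ge1$, in both cases $r_t\le2\sqrt{\beta_T}\big(\sqrt{q_t^1}+\sqrt{q_t^2}\big)$. Hence $r_t^2\le16(1+\kappa)\beta_Tz_t$, and by Cauchy--Schwarz
\begin{equation}\label{eq:sum}
\hat R_T^2\le16(1+\kappa)\,T\beta_T\sum_{t\le T}z_t\qquad\text{on }\mathcal{E}.
\end{equation}

Let $\E_t$ denote expectation given $\mathcal{H}_{t-1}$. Given this history, $q_t^1$, $q_t^2$ and $z_t$ are even functions of $\s_t$. Let $p^a(\s)\in\{0,\frac12,1\}$ be the probability that the algorithm plays arm $a$ at context $\s$. The threshold form and the fair coin give $p^a(\s)+p^a(-\s)=1$. So for every even function $f\ge0$, the condition on $\rho$ yields
\begin{equation}\label{eq:reflect}
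\E_tf(\s_t)=\E_t\big[p^a(\s_t)f(\s_t)\big]+\E_t\big[p^a(-\s_t)f(-\s_t)\big]\le(1+\kappa)\,\E_t\big[p^a(\s_t)f(\s_t)\big].
\end{equation}
We finish with the usual exponential supermartingale method. Apply \eqref{eq:scalar}, and then \eqref{eq:reflect} with $f=e^{z_t}q_t^a$, to get
$$
\E_t\frac{e^{z_t}}{1+(w_t^{a_t})^2}
\le\E_te^{z_t}-\frac12\sum_{a=1}^2\E_t\big[p^a(\s_t)e^{z_t}q_t^a\big]
\le\E_t\big[e^{z_t}(1-z_t)\big]\le1 .
$$
The product of these ratios over $t\le T$ thus has expectation at most $1$. By Lemma~\ref{lem:det},
$$
\E\exp\Big(\sum_{t\le T}z_t\Big)\le e^{\Gamma_T}.
$$
By Markov's inequality, $\sum_{t\le T}z_t\le\Gamma_T+\log(1/\delta)$ with probability at least $1-\delta$. Together with \eqref{eq:sum} and $\mathbb{P}(\mathcal{E})\ge1-\delta$, this proves the first bound.

By Jensen's inequality, $\E\sum_{t\le T}z_t\le\Gamma_T$. For deterministic $\beta_T$, \eqref{eq:sum} and the concavity of the square root then give $\E[\hat R_T\mathbf{1}_{\mathcal{E}}]\le\sqrt{16(1+\kappa)\,T\beta_T\Gamma_T}$. The complement of $\mathcal{E}$ contributes at most $2\delta T$, which proves the second bound.
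\end{proof}

\end{document}
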